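\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\B}{\mathbb{B}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A Tight Margin Threshold for Classification in Perturbed Poincar\'e Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data in a Poincar\'e ball can be classified by mapping it to the tangent space at a reference point and running a Euclidean algorithm there. The resulting margin guarantees do not depend on the dimension. The method makes sense on every Hadamard manifold, and we determine how far the metric may deviate from the Poincar\'e metric before its guarantees are lost. Let the sectional curvatures lie within $\delta$ of $-1$, let the data and an unknown reference point lie in a ball of radius $r$, and let the margin be $\eps$. Dimension-free learning is possible if and only if $\sinh\eps$ exceeds $\min\{1,\delta r\tanh r\}\sinh r$, up to absolute constant factors. Above this threshold, the problem reduces to classification in the Poincar\'e ball. Below it by a large enough factor $\Lambda$, the worst-case margin VC dimension in high dimension $n$ is $\Theta(n(r+\ln\Lambda))$, and finding a reference point for just four labeled points takes exponentially many geodesic queries. Without a margin, an arbitrarily small smooth perturbation of the three-dimensional Poincar\'e ball raises the VC dimension from $4$ to infinity. The lower bounds come from explicit metrics that place a weak lens around each candidate reference point.
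\end{abstract}

\section{Introduction}
Hyperbolic spaces are a common host for hierarchical data because trees embed into them with low distortion~\cite{sarkar,nickel}. Chien, Pan, Tabaghi and Milenkovic~\cite{chien} showed how to classify such data by Euclidean means. One chooses a reference point $p$ in the Poincar\'e ball $\B^n$ and labels a point $x$ by the sign of $\ip{\log_p(x)}{w}$, where the tangent vector $w$ is trained by a perceptron or a support vector machine. Their mistake bound depends on the margin and on the distance from $p$ to the data, but not on $n$.

This classifier does not require constant curvature. It was defined for general manifolds in~\cite{tabaghi}, and spaces of varying curvature have been proposed for graph embedding~\cite{digiovanni}. When $p$ is given, the mistake bound of~\cite{chien} does extend to varying curvature. However, $p$ has to be learned. The methods for doing so, through convex hulls~\cite{chien} or through the hyperboloid model~\cite{tabaghi,pan}, use the fact that decision boundaries in $\B^n$ are totally geodesic. This raises the following question: How much can the curvature vary before tangent space classifiers stop being learnable at a dimension-free cost?

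We answer this question up to absolute constants, for all radii and margins. Suppose that the sectional curvatures satisfy $|K+1|\le\delta$, that the data and the reference point lie in a ball of radius $r$, and that the margin is $\eps$. The answer depends on the ratio
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\tau\sinh r}{\sinh\eps},\qquad \tau=\min\{1,\ \delta r\tanh r\}.
\end{equation}
If $\Lambda\le 1/100$, a single chart turns the data into a Poincar\'e ball data set of nearly the same margin. If $\Lambda$ exceeds an absolute constant, there is a metric on which every learner needs $\Omega(n\ln\Lambda)$ samples or mistakes. This holds even for learners that know the metric and may use arbitrary predictors. In high dimensions the bound improves to $\Omega(n(r+\ln\Lambda))$, and we prove a matching upper bound on the margin VC dimension.

The key to the lower bound is a metric that acts as a \emph{lens}. It equals the Poincar\'e metric outside a spherical shell around $p$, and its geodesics from $p$ are known exactly. It tilts the direction from $p$ to each data point up or down as we choose. Since the tilt is produced by a gradient flow, its cost in curvature does not grow when these directions are exponentially close to each other. We then fit exponentially many lenses into the ball, one for each labeling, so that none blocks the view from another.

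Section~\ref{sec:relevance} discusses related work. Section~\ref{sec:analysis} reviews the geometry and contains the results, and Section~\ref{sec:examples} evaluates them in three regimes. The remaining proofs are in the Appendix.

\section{Relevance and Related Work}\label{sec:relevance}
Large-margin classification in hyperbolic space was studied in~\cite{cho,weber,chien,pan}. The closest result to ours is due to Tabaghi et al.~\cite{tabaghi}, who proved that the classifiers $\mathrm{sign}\ip{\log_p(x)}{w}$ have VC dimension $n+1$ in every $n$-dimensional space form. They also observed that on other manifolds the classifier depends on which point of the decision boundary serves as $p$. Our results measure the cost of this dependence. The same halfspaces appear in Rusciano's centerpoint theorem for Hadamard manifolds~\cite{rusciano}. We are not aware of earlier lower bounds for learning them under curvature constraints.

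Two recent works treat classifiers based on distances. Bhusal et al.~\cite{bhusal} showed that, in dimension at least three, a conformal change of metric can make the VC dimension of metric balls arbitrarily large. Ashlagi et al.~\cite{ashlagi} found a margin threshold for learning balls in general metric spaces. Here the classifiers are linear in the tangent space, the curvature is held arbitrarily close to $-1$, and the goal is the trade-off between curvature, radius and margin. Our margin VC dimension is the VC dimension of a partial concept class in the sense of~\cite{alon}.

Several of our tools come from other settings. The lens metric has the shift-vector form used in general relativity, for example in~\cite{alcubierre}. The transport in Section~\ref{sec:upper} is that of the Cartan connection modeled on hyperbolic space~\cite{sharpe}. Hiding a small bump from an oracle algorithm is a standard device, applied to functions on a fixed Hadamard manifold in~\cite{criscitiello}. Theorem~\ref{thm:nomargin}(b) is a combinatorial counterpart of Cartan's axiom of planes~\cite{cartan}.

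\section{Classification in Perturbed Poincar\'e Balls}\label{sec:analysis}
We first fix the class of spaces and recall how the classifiers of~\cite{chien} are defined on them.

\textbf{Perturbed Poincar\'e balls.} A Hadamard manifold is a complete, simply connected smooth Riemannian manifold of nonpositive sectional curvature. Its balls are convex, two points are joined by a unique geodesic, and each $\exp_p$ is a diffeomorphism with inverse $\log_p$. For $0\le\delta\le1/2$, let $\mathcal M_n(\delta)$ be the class of $n$-dimensional Hadamard manifolds whose sectional curvatures satisfy $|K+1|\le\delta$. Up to isometry, the only member of $\mathcal M_n(0)$ is the Poincar\'e ball $(\B^n,g_0)$. Inner products and norms of tangent vectors are Riemannian, and tensors carry the operator norm. The curvature tensor is normalized so that $K=\Rm(X,Y,Y,X)$ for orthonormal $X,Y$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which in particular do not depend on $n$.

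\textbf{Classification with tangent hyperplanes.} For $p\in M$ and a unit vector $w\in T_pM$, let $H_{w,p}=\exp_p(w^\perp)$ and
\begin{align*}
z_p(x)&=\frac{\sinh d(p,x)}{d(p,x)}\log_p(x),\\
f_{p,w}(x)&=\ip{z_p(x)}{w}.
\end{align*}
In $\B^n$, $z_p(x)$ is the weighted tangent vector used by the Poincar\'e perceptron of~\cite{chien}. For any $q\in\B^n$, the pair $(\cosh d(q,x),z_q(x))$ gives hyperboloid coordinates of $x$. Oriented hyperplanes of $\B^n$ correspond to pairs $(\omega,b)\in T_q\B^n\times\mathbb R$ with $|\omega|^2-b^2=1$, and
\begin{equation}\label{eq:hyperboloid}
\ip{z_q(x)}{\omega}+b\cosh d(q,x)
\end{equation}
is the hyperbolic sine of the signed distance from $x$ to the hyperplane.

Fix $r>0$ and put $L=(\cosh 2r)^\delta$. Since $\ln\cosh 2r\le 2r\tanh 2r$, we have
\begin{equation}\label{eq:L}
L\le\min\{e^r,\ e^{4\delta r\tanh r}\}.
\end{equation}
The next lemma collects the comparison estimates that we need.
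\begin{lemma}\label{lma:compare}
Let $M\in\mathcal M_n(\delta)$ and $d=d(p,x)\le2r$.

(i) Let $U\subset T_pM$ be a subspace and $z^\perp$ the component of $z_p(x)$ orthogonal to $U$. Then
\[
L^{-1}|z^\perp|\le\sinh d(x,\exp_pU)\le L|z^\perp|.
\]

(ii) Let $F=\cosh d(\cdot,x)$ and $\mathcal E=\nabla^2F-F\ip{\cdot}{\cdot}$. At $p$ we have $\nabla F=-z_p(x)$ and
\[
|\mathcal E(X,Y)|\le\delta\tanh d\,\sinh d\;|X^\circ|\,|Y^\circ|,
\]
where $X^\circ$ is the component of $X$ orthogonal to $\log_p(x)$.
\end{lemma}

We use the assumptions of~\cite{chien}, with a common radius for the data and the reference point. The center $o\in M$ is known to the learner.
\begin{assumption}\label{asp:all}
There are $p\in M$ and a unit vector $w\in T_pM$ such that all labeled points $(x_i,y_i)\in M\times\{\pm1\}$ satisfy
\begin{align*}
&y_i\ip{\log_p(x_i)}{w}>0,\qquad d(x_i,H_{w,p})\ge\eps,\\
&d(o,x_i)\le r,\qquad d(o,p)\le r.
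\end{align*}
\end{assumption}
By Lemma~\ref{lma:compare}(i), the assumption implies
\begin{equation}\label{eq:margin}
y_if_{p,w}(x_i)\ge L^{-1}\sinh\eps .
\end{equation}
Novikoff's theorem~\cite{novikoff} bounds the number of perceptron mistakes by the squared ratio of radius to margin. Hence, if $p$ is given, the perceptron on the vectors $z_p(x_i)$ makes at most
\begin{equation}\label{eq:known}
\left(L\sinh 2r/\sinh\eps\right)^2
\end{equation}
mistakes, exactly as in~\cite{chien}. Any dependence on $n$ below is therefore due to the reference point.

\subsection{The margin threshold}
A finite set is \emph{$\eps$-shattered} if each of its labelings satisfies Assumption~\ref{asp:all}. Let $\VC_\eps=\VC_\eps(n,r,\delta)$ be the largest size of such a set over all $M\in\mathcal M_n(\delta)$ and $o\in M$. Recall $\Lambda$ and $\tau$ from~\eqref{eq:Lambda}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all $n\ge3$, $0<\eps\le r$ and $0\le\delta\le1/2$.

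(a) If $\Lambda\le1/100$, then
\[
\VC_\eps\asymp\min\{n,\ \sinh^2r/\sinh^2\eps\}.
\]

(b) If $\Lambda\ge C_0$, then
\[
\tfrac1{60}\,n\ln\Lambda\le\VC_\eps\le21\,n(r+\ln\Lambda).
\]
If in addition $r\le\Lambda^{n/60}$, then $\VC_\eps\asymp n(r+\ln\Lambda)$.
\end{theorem}

Thus $\VC_\eps$ is bounded as $n\to\infty$ in case (a) and grows linearly in case (b). The lower bounds apply to all learners. Indeed, give uniformly random labels to an $\eps$-shattered set of $m$ points. Every online learner makes $m/2$ mistakes in expectation, and every learner that sees at most $m/2$ uniform samples has expected error at least $1/4$.

\subsection{The lower bound}\label{sec:lower}
The construction rests on two lemmas. The first builds one lens. We use geodesic polar coordinates $(t,\vartheta)$ around $p\in\B^n$, so that $g_0=dt^2+\sinh^2t\,g_{\mathbb S}$, where $(\mathbb S,g_{\mathbb S})$ is the unit sphere of $T_p\B^n$.

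\begin{lemma}\label{lma:lens}
There is an absolute constant $c_1\in(0,1/4]$ with the following property. Let $w\in\mathbb S$ and $0<s\le1$. Let $\vartheta_1,\dots,\vartheta_m\in\mathbb S\cap w^\perp$ satisfy $|\vartheta_i-\vartheta_j|\ge s$ for $i\ne j$, and let $y_i\in\{\pm1\}$. Let $\rho>0$ and
\[
0<\lambda\le c_1\min\{1,\ \delta\rho\tanh\rho\}.
\]
Then there is a smooth metric $g$ on $\B^n$ such that:

(i) $g=g_0$ outside the shell $\rho/3\le t\le2\rho/3$, and $g\to g_0$ in $C^\infty$ as $\lambda\to0$.

(ii) For each $\vartheta\in\mathbb S$, some unit-speed $g$-geodesic from $p$ has radial coordinate $t$ at time $t$ and equals $(t,\vartheta)$ for all $t\ge\rho$.

(iii) For $\vartheta=\vartheta_i$, the initial velocity $\vartheta_i'$ of this geodesic satisfies $y_i\ip{\vartheta_i'}{w}\ge s\lambda/2$.

(iv) The sectional curvatures of $g$ satisfy $|K+1|\le\delta$.
\end{lemma}

\textbf{Proof.} \emph{The metric.} Fix smooth functions $\beta$ and $\chi$ with $\beta=1$ on $[0,1/16]$, $\beta=0$ on $[1/5,\infty)$, $\chi=1$ on $[0,1/3]$ and $\chi=0$ on $[2/3,\infty)$. On the Euclidean space $T_p\B^n$, put $\Phi(\xi)=\ip{w}{\xi}\beta(|\xi|^2)$ and
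\[
\phi(\xi)=s^2\sum_{i=1}^m y_i\,\Phi\Big(\frac{\xi-\vartheta_i}{s}\Big).
\]
By the chain rule, the first three derivatives of $\Phi$ have operator norms $\lesssim1$. The summands have disjoint supports, so $\|D^j\phi\|\lesssim s^{2-j}$ for $j=1,2,3$. Let $V$ be the gradient of $\phi|_{\mathbb S}$ and let $Q=\nabla V$ be its Hessian, a symmetric operator. Covariant derivatives on $\mathbb S$ differ from Euclidean ones by a bounded number of lower-order derivatives evaluated on unit vectors. As $s\le1$,
\begin{equation}\label{eq:V}
|V|\lesssim s,\qquad\|Q\|\lesssim1,\qquad\|\nabla Q\|\lesssim1/s .
\end{equation}
Put $a(t)=\lambda\chi(t/\rho)$ and define
\begin{equation}\label{eq:lens}
g=dt^2+\sinh^2t\;\big|d\vartheta-a'(t)V(\vartheta)\,dt\big|^2 .
\end{equation}
This is a smooth Riemannian metric, and (i) is immediate.

\emph{Geodesics.} Let $\psi_t$ be the flow of $V$ for time $a(t)$, and let $\Psi(t,\vartheta)=(t,\psi_t(\vartheta))$. Since $\partial_t\psi_t=a'\,V\circ\psi_t$, we have
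\begin{equation}\label{eq:pullback}
\Psi^*g=dt^2+h_t,\qquad h_t=\sinh^2t\;\psi_t^*g_{\mathbb S}
\end{equation}
for $t>0$. Radial lines are unit-speed geodesics of~\eqref{eq:pullback}. Hence $t\mapsto(t,\psi_t(\vartheta))$ is a unit-speed $g$-geodesic. It is the ray from $p$ in direction $\psi_0(\vartheta)$ for $t\le\rho/3$, and it equals $(t,\vartheta)$ for $t\ge2\rho/3$. This proves (ii).

Within distance $s/4$ of $\vartheta_i$ we have $\phi(\xi)=y_is\ip{w}{\xi}$, because $\vartheta_i\perp w$. There $V=y_is(w-\ip{w}{\vartheta}\vartheta)$ has length at most $s$. The flow line from $\vartheta_i$ therefore stays in this region up to time $\lambda\le1/4$. Along it, $u=y_i\ip{w}{\vartheta}$ solves $\dot u=s(1-u^2)$ with $u(0)=0$. So $u(\lambda)=\tanh(s\lambda)\ge s\lambda/2$, which is (iii).

\emph{Curvature.} We compute in the metric~\eqref{eq:pullback}. The shape operator $A$ of the slices is defined by $\partial_th_t=2h_t(A\cdot,\cdot)$. Since the Lie derivative $\mathcal L_Vg_{\mathbb S}$ equals $2g_{\mathbb S}(Q\cdot,\cdot)$,
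\[
A=(\coth t)I+E,\qquad E=a'\,\psi_t^*Q .
\]
For $X,Y,Z,W$ tangent to a slice with curvature tensor $\Rm^t$, the Gauss, Codazzi and radial curvature equations~\cite{petersen} read
\begin{align*}
\Rm(X,Y,Z,W)&=\Rm^t(X,Y,Z,W)\\
&\quad-\ip{AX}{W}\ip{AY}{Z}\\
&\quad+\ip{AX}{Z}\ip{AY}{W},\\
\Rm(X,Y,\partial_t,Z)&=\ip{(\nabla_XA)Y-(\nabla_YA)X}{Z},\\
\Rm(X,\partial_t,\partial_t,Y)&=-\ip{(\partial_tA+A^2)X}{Y}.
\end{align*}
Each slice has constant curvature $1/\sinh^2t$. The terms without $E$ thus form the tensor of constant curvature $-1$. We bound the other terms on unit vectors.

By~\eqref{eq:V}, $\|E\|\lesssim|a'|$. The terms that are algebraic in $E$ are therefore $\lesssim|a'|\coth t+|a'|^2$. Next,
\[
\partial_tE=a''\psi_t^*Q+(a')^2\psi_t^*\mathcal L_VQ .
\]
Here $\mathcal L_VQ=\nabla_VQ+Q\circ\nabla V-\nabla V\circ Q=\nabla_VQ$, which has norm $\lesssim s\cdot s^{-1}$. Hence $\|\partial_tE\|\lesssim|a''|+|a'|^2$. Finally, in the Codazzi term the third derivatives of $\phi$ cancel, since on $\mathbb S$
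\[
(\nabla_XQ)Y-(\nabla_YQ)X=\ip{Y}{V}X-\ip{X}{V}Y .
\]
After rescaling to $h_t$, this term is $\lesssim|a'|s/\sinh t$.

Splitting each argument of $\Rm$ into radial and tangential parts now gives
\[
|K+1|\lesssim|a''|+|a'|\coth t+|a'|^2 .
\]
The right side vanishes for $t<\rho/3$. For $t\ge\rho/3$ we have $\coth t\le3\coth\rho$. Also $|a'|\lesssim\lambda/\rho$, $|a''|\lesssim\lambda/\rho^2$, $\lambda\le1$ and $1/\rho\le\coth\rho$. Thus $|K+1|\lesssim\lambda/(\rho\tanh\rho)\le c_1\delta$, and (iv) holds if $c_1$ is small enough. \done

The second lemma positions the lenses. Identify $T_o\B^n$ isometrically with $\mathbb R^n$, and let $\Sigma$ be the set of unit vectors $v\perp e_n$ with $\ip{v}{e_1}\ge1/\sqrt2$. This cap projects orthogonally onto an $(n-2)$-dimensional ball of radius $1/\sqrt2$. By a volume comparison, for each $\sigma>0$ it contains at least
\begin{equation}\label{eq:packing}
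(\sqrt2\,\sigma)^{-(n-2)}
\end{equation}
points at pairwise distances greater than $\sigma$.

\begin{lemma}\label{lma:arrange}
Let $0<\sigma\le1/2$ and $\rho=\sigma^2r/4$. Let $v_1,\dots,v_m\in\Sigma$ have pairwise distances greater than $\sigma$, and let $u_1,\dots,u_J\in\Sigma$ have pairwise distances greater than $\sigma/\cosh(r/2)$. In $(\B^n,g_0)$, put $x_i=\exp_o(rv_i)$ and $p_j=\exp_o(-ru_j)$, and let $B_j$ be the closed ball of radius $\rho$ around $p_j$. Then for each $j$:

(i) Some convex set disjoint from $B_j$ contains $o$, all the $x_i$ and all the other balls.

(ii) We have $\sinh d(p_j,x_i)\ge\sinh r\cosh r$ for all $i$. The unit vectors at $p_j$ that point to the $x_i$ have pairwise distances at least $s=\sigma/(4\cosh r)$.
\end{lemma}

\textbf{Proof of the lower bounds in Theorem~\ref{thm:main}(b).} If $\delta r\tanh r>1$, decrease $\delta$ until equality holds. This shrinks $\mathcal M_n(\delta)$ and leaves $\Lambda$ unchanged. We may thus assume that $\tau=\delta r\tanh r\le1$, so $L\le e^4$ by~\eqref{eq:L}. Set
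\[
C_1=128e^4/c_1,\quad C_0=2^{15}C_1^2,\quad\sigma=(C_1/\Lambda)^{1/5}.
\]
For $\Lambda\ge C_0$ we have $2\sqrt2\,\sigma\le\Lambda^{-1/10}$, and in particular $\sigma\le1/2$. Since $n-2\ge n/3$, the bound~\eqref{eq:packing} supplies at least $\Lambda^{n/30}$ vectors $v_i$ and at least
\begin{equation}\label{eq:J}
\big(e^{r/2}\Lambda^{1/10}\big)^{n-2}\ge(e^r\Lambda)^{n/30}
\end{equation}
vectors $u_j$ for Lemma~\ref{lma:arrange}. We may therefore take
\[
m=\Big\lfloor\min\Big\{\Lambda^{n/30},\ \frac n{30}(r+\ln\Lambda)\Big\}\Big\rfloor,\qquad J=2^m .
\]
List the labelings as $y^1,\dots,y^J\in\{\pm1\}^m$.

All $x_i$ and $p_j$ lie on the totally geodesic hyperplane $\exp_o(e_n^\perp)$. Let $w_j$ be its unit normal at $p_j$, so that the directions from $p_j$ to the $x_i$ are orthogonal to $w_j$. In each $B_j$, replace $g_0$ by the metric of Lemma~\ref{lma:lens} for these directions, the labels $y^j$ and $\lambda=c_1\sigma^4\tau/16$. This $\lambda$ is admissible because $\tanh\rho\ge(\sigma^2/4)\tanh r$. The balls are disjoint, so the resulting metric $g$ satisfies $|K+1|\le\delta$. It is complete because it equals $g_0$ outside a compact set. Hence $(\B^n,g)\in\mathcal M_n(\delta)$.

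By Lemma~\ref{lma:arrange}(i), the $g_0$-segments from $o$ to the $x_i$ meet no ball, and those from $p_j$ to $o$ and to the $x_i$ meet only $B_j$. The corresponding curves of Lemma~\ref{lma:lens}(ii) are therefore geodesics of $g$. Geodesics are unique, so $d(o,x_i)=d(o,p_j)=r$ still holds, and $d(p_j,x_i)$ is unchanged. Lemmas~\ref{lma:lens}(iii) and~\ref{lma:arrange}(ii) give
\begin{align*}
y^j_i\,f_{p_j,w_j}(x_i)&\ge\sinh r\cosh r\cdot\frac{\sigma}{4\cosh r}\cdot\frac\lambda2\\
&=\frac{c_1\sigma^5\tau\sinh r}{128}=e^4\sinh\eps .
\end{align*}
By Lemma~\ref{lma:compare}(i), $d(x_i,H_{w_j,p_j})\ge\eps$. Thus $x_1,\dots,x_m$ are $\eps$-shattered.

Both terms in the definition of $m$ are at least $\frac n{30}\ln\Lambda\ge1$. Rounding down loses at most a factor of two, so $m\ge\frac n{60}\ln\Lambda$. If $r\le\Lambda^{n/60}$, then
\[
\Lambda^{n/30}\ge\max\{1,r\}\cdot\frac n{60}\ln\Lambda\ge\frac n{120}(r+\ln\Lambda),
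\]
and so $m\ge\frac n{240}(r+\ln\Lambda)$. \done

\subsection{The upper bounds}\label{sec:upper}
In $\B^n$, a classifier based at $p$ can be written in the form~\eqref{eq:hyperboloid} at any other point $q$. We now bound the error of this change of reference point in $M\in\mathcal M_n(\delta)$.

Let $p,q,x$ lie within distance $r$ of $o$, and let $c:[0,\ell]\to M$ be a unit-speed geodesic from $p$ to $q$. Write a unit vector $w\in T_pM$ as $w_\perp+\kappa\dot c(0)$ with $w_\perp\perp\dot c(0)$, and extend $w_\perp$ along $c$ by parallel transport. Put
\begin{align*}
\omega(t)&=w_\perp+\kappa\cosh t\;\dot c(t),\qquad b(t)=\kappa\sinh t,\\
G(t)&=\ip{z_{c(t)}(x)}{\omega(t)}+b(t)\cosh d(c(t),x).
\end{align*}
Then $|\omega|^2-b^2=1$ and $G(0)=f_{p,w}(x)$. The value $G(\ell)$ has the form~\eqref{eq:hyperboloid}, with coefficients that do not depend on $x$.

\begin{lemma}\label{lma:transport}
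Let $\Delta=|G(\ell)-G(0)|$.

(i) We have $\Delta\le\delta\tanh 2r\,\sinh2r\,\sinh\ell$.

(ii) If $q=o$ and $\tau\le1/100$, then
\[
\Delta\le9\tau\min\{|G(0)|,|G(\ell)|\}+11\tau\sinh r .
\]
\end{lemma}

\textbf{Proof.} In the notation of Lemma~\ref{lma:compare}(ii), $G=-\ip{\nabla F}{\omega}+bF$. Since $\nabla_{\dot c}\,\omega=b\dot c$ and $b'=\ip{\omega}{\dot c}$, the terms containing $\nabla F$ cancel in the derivative, and
\[
G'=-\mathcal E(\dot c,\omega).
\]
By convexity of balls, $d=d(c(t),x)\le2r$. Since $|\omega|\le\cosh t$, integration gives (i).

For (ii), note that $G'=0$ if $c(t)=x$. Otherwise, let $\alpha$ be the angle between $\dot c$ and $z=z_{c(t)}(x)$, and put $h=\sinh d\,\sin\alpha$. The geodesic passes through $o$, so Lemma~\ref{lma:compare}(i) with $U=\mathbb R\dot c$ gives $h\le L\sinh r$. Lemma~\ref{lma:compare}(ii) gives
\begin{equation}\label{eq:Gprime}
|G'|\le\delta\tanh2r\,\big(h+|\kappa|h\cosh t\sin\alpha\big).
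\end{equation}
We claim that
\begin{equation}\label{eq:claim}
|\kappa|h\cosh t\sin\alpha\le4(|G|+h).
\end{equation}
This is clear if $\cosh t\sin\alpha\le2$. If not, then
\[
\tanh t\ge1-\cosh^{-2}t\ge1-\tfrac14\sin^2\alpha,
\]
while always $\cos\alpha\ge-1+\frac12\sin^2\alpha$. Therefore
\begin{align*}
P&:=\cosh t\sinh d\cos\alpha+\sinh t\cosh d\\
&\ge\cosh t\sinh d\,(\cos\alpha+\tanh t)\ge\tfrac14h\cosh t\sin\alpha .
\end{align*}
Since $G=\ip{z}{w_\perp}+\kappa P$ and $|\ip{z}{w_\perp}|\le h$, this proves~\eqref{eq:claim}.

Combining~\eqref{eq:Gprime} and~\eqref{eq:claim} yields
\[
|G'|\le8\delta\tanh r\,\big(|G|+\tfrac54L\sinh r\big).
\]
We have $\ell\le r$ and $\tau=\delta r\tanh r$. Gr\"onwall's inequality, applied from either end of $[0,\ell]$, gives
\[
\Delta\le(e^{8\tau}-1)\big(\min\{|G(0)|,|G(\ell)|\}+\tfrac54L\sinh r\big).
\]
Finally, $e^{8\tau}-1\le8.4\tau$ and $L\le e^{0.04}<1.041$. \done

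Let $\pi:M\to\B^n$ send $x$ to the point with hyperboloid coordinates $(\cosh d(o,x),z_o(x))$. This chart preserves distances to $o$ and does not depend on the reference point.

\begin{theorem}\label{thm:reduce}
Let $M\in\mathcal M_n(\delta)$, $\eps\le r$ and $\Lambda\le1/100$, and let Assumption~\ref{asp:all} hold. Then some hyperplane $(\omega,b)$ of $\B^n$ with $|b|\le\sinh r$ separates the labeled points $\pi(x_i)$ with a margin $\eps'$ satisfying $\sinh\eps'\ge\frac34\sinh\eps$. Conversely, any such hyperplane yields a pair $(p,w)$ in $M$ that classifies all $x_i$ correctly.
\end{theorem}

\textbf{Proof.} We have $\tau\le\Lambda\le1/100$ and $\tau\sinh r\le\sinh\eps/100$. Apply Lemma~\ref{lma:transport}(ii) to $x=x_i$. By~\eqref{eq:margin}, $y_iG(0)\ge0.96\sinh\eps$, so
\[
y_iG(\ell)\ge0.91\,y_iG(0)-0.11\sinh\eps\ge\tfrac34\sinh\eps .
\]
Thus $(\omega(\ell),b(\ell))$ is the required hyperplane.

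Conversely, write $b=\kappa\sinh\ell$ with $\kappa=\pm1$ and $0\le\ell\le r$. Let $c$ be the geodesic with $c(\ell)=o$ and $\dot c(\ell)=\kappa\omega/|\omega|$, and put $p=c(0)$ and $w=\kappa\dot c(0)$. Transporting $(p,w)$ to $o$ returns $(\omega,b)$. Hence $y_iG(0)\ge0.91\,y_iG(\ell)-0.11\sinh\eps>0$. \done

In particular, the hyperboloid perceptron of~\cite{tabaghi,pan}, run on the points $\pi(x_i)$, makes at most $2\cosh^22r/\sinh^2\eps$ mistakes. This follows from Novikoff's theorem, as the data vectors and $(\omega,b)$ have squared Euclidean norms at most $\cosh2r$.

To obtain the exact order in Theorem~\ref{thm:main}(a), we need an auxiliary bound for constant curvature. It follows from the Euclidean argument with random balanced labels~\cite{hush}, after a recentering in the spirit of~\cite{douady}.
\begin{lemma}\label{lma:vc}
Suppose that hyperplanes of margin $\eps'$ realize all labelings of $m$ points in a ball of radius $r$ in $\B^n$. Then $m\le3+6\sinh^2r/\sinh^2\eps'$.
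\end{lemma}

\textbf{Proof of the remaining parts of Theorem~\ref{thm:main}.} (a) Theorem~\ref{thm:reduce} and Lemma~\ref{lma:vc} give $\VC_\eps\le3+11\sinh^2r/\sinh^2\eps$. Since~\eqref{eq:hyperboloid} is linear in $n+1$ features, also $\VC_\eps\le n+1$. For the lower bound, let $m=\min\{n,\lfloor\sinh^2r/\sinh^2\eps\rfloor\}$. The points $\exp_o(re_i)$, $i\le m$, are $\eps$-shattered in $\B^n$ by $p=o$ and $w=m^{-1/2}\sum_iy_ie_i$.

(b) Put $\theta=e^{-4r}/(5\Lambda)$. By the metric comparison recalled in the Appendix, $\exp_o$ is $e^{2r}$-Lipschitz on the ball of radius $r$ in $T_oM$. Hence the ball of radius $r$ around $o$ contains a $\theta r$-net of size
\[
N\le(3e^{2r}/\theta)^n=(15e^{6r}\Lambda)^n .
\]
Given $(p,w)$ as in Assumption~\ref{asp:all}, let $q$ be a nearest net point. We have $\sinh\theta r\le\theta re^r$ and $\delta r\tanh r\le\tau e^r$. So Lemma~\ref{lma:transport}(i) gives
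\[
\Delta\le4\theta e^{3r}\tau\sinh r=\tfrac45e^{-r}\sinh\eps<L^{-1}\sinh\eps .
\]
By~\eqref{eq:margin}, the labels are the signs of a linear function of $(\cosh d(q,x),z_q(x))\in\mathbb R^{n+1}$. By Sauer's lemma~\cite{sauer}, each $q$ accounts for at most $\sum_{i\le n+1}\binom mi\le2^{n+1}(3/2)^m$ labelings of $m$ points. For an $\eps$-shattered set we get $(4/3)^m\le2^{n+1}N$, and hence $m\le21n(r+\ln\Lambda)$. \done

\subsection{Learning a reference point}
The same threshold governs the cost of training when the metric is accessed through an oracle. A \emph{geodesic query} names two points, or a point and a tangent vector. The oracle returns the corresponding geodesic segment, together with the metric tensor and all its derivatives along the segment. This covers evaluations of $\exp$, $\log$, distance and parallel transport. Call $p$ \emph{valid} if some $w$ satisfies $y_i\ip{\log_p(x_i)}{w}>0$ for all $i$.

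\begin{theorem}\label{thm:query}
Let $n\ge3$ and $\eps\le r$. Consider metrics on $\B^n$ that belong to $\mathcal M_n(\delta)$, and data that satisfy Assumption~\ref{asp:all}.

(a) If $\Lambda\le1/100$, a valid reference point and a correct classifier for $m$ points can be found with $m+1$ queries.

(b) If $\Lambda\ge C_0$, any randomized algorithm that finds a valid reference point with probability at least $1/2$ needs at least
\[
\tfrac14(e^r\Lambda)^{n/30}-4
\]
queries in the worst case, even for four fixed labeled points.
\end{theorem}

\textbf{Proof.} (a) Query the segments from $o$ to the $x_i$ and apply Theorem~\ref{thm:reduce}. Its converse part uses one more geodesic.

(b) Use the parameters of Section~\ref{sec:lower}. Take the vectors $v_i=e_1\cos\alpha_i+e_2\sin\alpha_i$ with $\alpha_i=-\frac\pi4,-\frac\pi{12},\frac\pi{12},\frac\pi4$, and give them alternating labels. Their pairwise distances exceed $1/2$. The $g_0$-segments $[x_1,x_3]$ and $[x_2,x_4]$ cross, so no reference point is valid for $g_0$. By~\eqref{eq:J}, we may take $J\ge(e^r\Lambda)^{n/30}$ balls. Let $g_j$ have a single lens, placed in $B_j$ and built for these labels. As before, Assumption~\ref{asp:all} holds for each $g_j$.

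A $g_0$-segment meets at most two balls, since the middle one of three would contradict Lemma~\ref{lma:arrange}(i). Fix the random bits of an algorithm that makes at most $T$ queries. Run it with the answers for $g_0$, and let $p$ be its output. The queried segments and the four segments $[p,x_i]$ meet at most $2(T+4)$ balls. If $B_j$ is not among them, the run on $g_j$ is identical. Moreover, the vectors $\log_p(x_i)$ and the metric at $p$ are the same as for $g_0$, so $p$ is not valid. For uniformly random $j$, the success probability is thus at most $2(T+4)/J$. \done

In this example the two crossing segments avoid every lens. So the classes are separable with margin $\eps$ although their convex hulls intersect. The convex hull criterion used in~\cite{chien} to choose $p$ therefore fails for every $\delta>0$, once the margin is small enough.

\subsection{Classification without a margin}
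Let $\VC(M)$ be the supremum of the sizes of finite sets on which the functions $f_{p,w}$ realize all strict sign patterns. Without a margin, no variation in curvature leaves this quantity unchanged, except on surfaces.

\begin{theorem}\label{thm:nomargin}
(a) Let $n\ge3$ and $0<\delta\le1/2$, and let $U\subset\B^n$ be open and nonempty. There are metrics in $\mathcal M_n(\delta)$, equal to $g_0$ outside $U$ and arbitrarily close to $g_0$ in $C^\infty$, for which $\VC(M)=\infty$.

(b) Every Hadamard manifold of dimension $n\ge2$ has $\VC(M)\ge n+1$. Equality holds if and only if $n=2$ or $M$ has constant curvature.
\end{theorem}

\section{Examples}\label{sec:examples}
We evaluate Theorem~\ref{thm:main} in three regimes. The Euclidean radius used in~\cite{chien} is $R=\tanh(r/2)$.

\textbf{Fixed radius.} For $r=1$, the threshold is $\eps\asymp\delta$. Above it, $\VC_\eps\asymp\min\{n,\eps^{-2}\}$. Below it, $\VC_\eps\asymp n\ln(\delta/\eps)$. With a known reference point, \eqref{eq:known} gives $O(\eps^{-2})$ mistakes on both sides.

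\textbf{Data near the boundary.} Fix $\eps$ and let $R\to1$. The largest deviation that keeps learning dimension-free is
\[
\delta\asymp\frac{(1-R)\sinh\eps}{\ln(1/(1-R))}.
\]
If instead $\delta>0$ is fixed, then $\VC_\eps\asymp n\ln\frac1{1-R}$ for every $n\ge3$ once $R$ is close enough to $1$. In the Poincar\'e ball the value never exceeds $n+1$.

\textbf{Nearly maximal margins.} A data set containing both labels has margin at most $r$. Let $\eps=r-\ln C_0\ge1$. For $\delta=0$, $\VC_\eps$ is bounded by an absolute constant. If $\delta r\tanh r\ge1$, then $\VC_\eps\asymp nr$ for all large $n$.

\section{Conclusion}
With a known reference point, tangent space classification tolerates varying curvature. With an unknown one, it remains dimension-free exactly when the ratio $\Lambda$ in~\eqref{eq:Lambda} is small, up to constants. The same threshold separates linear from exponential query complexity. We have not optimized the constants, and our two bounds on $\VC_\eps$ need not match when $r>\Lambda^{n/60}$. The lower bounds are worst-case over metrics. They show that guarantees below the threshold must use more about the space than bounds on its curvature.

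\onecolumn
\appendix
\section*{Proof of Lemma~\ref{lma:compare}}
Let $k_\pm=\sqrt{1\pm\delta}$ and $S_k(t)=\sinh(kt)/k$. We use two comparison theorems~\cite[Ch.~11]{lee}. The metric comparison states that, in polar coordinates around any point, the metric of $M$ lies between the constant curvature metrics $dt^2+S_{k}(t)^2g_{\mathbb S}$ with $k=k_-$ and $k=k_+$. The Hessian comparison states that, at distance $t>0$ from $x$, the eigenvalues of $\nabla^2d(\cdot,x)$ orthogonal to the radial direction lie between $k_-\coth k_-t$ and $k_+\coth k_+t$.

For $k\in[k_-,k_+]$, the inequalities $kt\ge\tanh kt$ and $\tanh kt\le\max\{1,k\}\tanh t$ give
\[
0\le\frac{\partial(k\coth kt)}{\partial(k^2)}=\frac{\sinh kt\cosh kt-kt}{2k\sinh^2kt}\le\frac{\tanh kt}{2k}\le\tanh t .
\]
Hence
\begin{equation}\label{eq:coth}
|k\coth kt-\coth t|\le\delta\tanh t .
\end{equation}
Integrating, $|\ln(S_k(t)/\sinh t)|\le\delta\ln\cosh t$. So $L^{-1}\le S_k(t)/\sinh t\le L$ for $t\le2r$.

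(i) Let $\alpha$ be the angle between $\log_p(x)$ and $U$, so that $|z^\perp|=\sinh d\sin\alpha$. In the metric of curvature $-k^2$ on $T_pM$, the distance $h_k$ from $\log_p(x)$ to $U$ satisfies $S_k(h_k)=S_k(d)\sin\alpha$. By the metric comparison, $h=d(x,\exp_pU)$ lies between $h_{k_-}$ and $h_{k_+}$. Since $S_{k_-}\le\sinh\le S_{k_+}$, we get $S_{k_-}(d)\sin\alpha\le\sinh h\le S_{k_+}(d)\sin\alpha$, which proves (i).

(ii) The gradient of $d(\cdot,x)$ at $p\ne x$ is $-\log_p(x)/d$, so $\nabla F=-z_p(x)$. The radial direction is an eigenvector of $\nabla^2F$ with eigenvalue $\cosh d$. On its orthogonal complement, $\nabla^2F=\sinh d\,\nabla^2d(\cdot,x)$. The Hessian comparison and~\eqref{eq:coth} now give the bound on $\mathcal E$. The function $F$ is smooth, so the case $p=x$ follows by continuity. \done

\section*{Proof of Lemma~\ref{lma:arrange}}
Any two vectors of $\Sigma$ have a nonnegative inner product.

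(i) For $0<t<r$, take the hyperplane orthogonal to $[o,p_j]$ at distance $t$ from $o$, and let $D_t$ be its closed side that contains $p_j$. For a unit vector $v$, we have $\exp_o(rv)\in D_t$ if and only if $\ip{v}{-u_j}\tanh r\ge\tanh t$. The halfspace $D_{r-\rho}$ contains $B_j$, and it contains neither $o$ nor any $x_i$. For $j'\ne j$, using $\sinh2\rho\le\sigma^2\sinh(r/2)$ and $r-2\rho\ge r/2$,
\[
1-\frac{\tanh(r-2\rho)}{\tanh r}=\frac{\sinh2\rho}{\sinh r\cosh(r-2\rho)}\le\frac{\sigma^2}{2\cosh^2(r/2)}<\frac{|u_j-u_{j'}|^2}2=1-\ip{u_j}{u_{j'}} .
\]
So $p_{j'}\notin D_{r-2\rho}$. The boundaries of $D_{r-2\rho}$ and $D_{r-\rho}$ have a common perpendicular of length $\rho$, so they are at distance $\rho$. Hence $B_{j'}$ misses $D_{r-\rho}$. The complement of $D_{r-\rho}$ is the required convex set.

(ii) Write $u=u_j$ and $v_i=a_iu+v_i^\perp$ with $v_i^\perp\perp u$ and $a_i\in[0,1]$. In the hyperboloid model, $x_i=(\cosh r,v_i\sinh r)$ and $p_j=(\cosh r,-u\sinh r)$. The tangent space at $p_j$ is the orthogonal sum of the line through the unit vector $(-\sinh r,u\cosh r)$ and the space $\{0\}\times u^\perp$. The vector $z_{p_j}(x_i)$ is the Minkowski projection of $x_i$ to this tangent space. In this splitting,
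\[
z_{p_j}(x_i)=(1+a_i)\sinh r\cosh r\,\Big(1,\frac{\zeta_i}{\cosh r}\Big),\qquad\zeta_i=\frac{v_i^\perp}{1+a_i}.
\]
Its length is $\sinh d(p_j,x_i)$, which gives the first claim. The vector $\zeta_i$ is the stereographic image of $v_i$. It satisfies $|\zeta_i|\le1$, and $|\zeta_i-\zeta_{i'}|\ge|v_i-v_{i'}|/2$ because inverse stereographic projection is $2$-Lipschitz. For $|\xi|,|\xi'|\le1$, the sine of the angle between $(1,\xi)$ and $(1,\xi')$ is at least $|\xi-\xi'|/2$, since their wedge product has norm at least $|\xi-\xi'|$. The distance between two unit vectors is at least the sine of their angle. This gives the separation $\sigma/(4\cosh r)$. \done

\section*{Proof of Lemma~\ref{lma:vc}}
Put $\mu=\sinh\eps'$. It suffices to show that $m-1\le6\sinh^2r/\mu^2$ for even $m\ge4$. Let $q$ minimize $\sum_i\ln\cosh d(q,x_i)$, and put $F_i=\cosh d(q,x_i)$ and $k_i=z_q(x_i)/F_i$. The first-order condition is $\sum_ik_i=0$. In the hyperboloid model, $x_i=F_iq+z_q(x_i)$, so $mq=\sum_ix_i/F_i$. Thus $q$ lies in the convex hull of the points, and $|k_i|\le\tanh2r$. Comparing time coordinates, with the center of the ball as origin, gives $\sum_i1/F_i\ge m/\cosh r$.

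For a uniformly random labeling with $\sum_iy_i=0$, we have $\mathbb E\,y_iy_j=-1/(m-1)$ for $i\ne j$. Hence $\mathbb E|\sum_iy_ik_i|^2=\frac m{m-1}\sum_i|k_i|^2$. Fix such a labeling with $|\sum_iy_ik_i|\le m\tanh2r/\sqrt{m-1}$. By~\eqref{eq:hyperboloid}, some $(\omega,b)$ with $|\omega|^2=1+b^2$ satisfies $y_i(\ip{k_i}{\omega}+b)\ge\mu/F_i$ for all $i$. Therefore
\[
\max\Big\{m|b|,\ \frac{m\mu}{\cosh r}\Big\}\le\sum_i|\ip{k_i}{\omega}+b|=\Big\langle\sum_iy_ik_i,\omega\Big\rangle\le\frac{m|\omega|\tanh2r}{\sqrt{m-1}} .
\]
The first term of the maximum gives $b^2\le|\omega|^2/3$, so $|\omega|^2\le3/2$. The second gives $m-1\le\frac32\tanh^22r\cosh^2r/\mu^2\le6\sinh^2r/\mu^2$. \done

\section*{Proof of Theorem~\ref{thm:nomargin}}
(a) Choose disjoint closed balls $U_1,U_2,\dots$ inside a compact subset of $U$, and let $2r_m$ be the radius of $U_m$. Apply Lemma~\ref{lma:arrange} at the center of $U_m$ with radius $r_m$, taking $\sigma$ small enough to allow $m$ points and $2^m$ balls. Insert one lens for each labeling, as in Section~\ref{sec:lower}. For every sufficiently small $\lambda>0$, the resulting metric $g^{(m)}$ belongs to $\mathcal M_n(\delta)$ and equals $g_0$ outside $U_m$. It shatters $m$ points, using only geodesics inside $U_m$.

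Given $k$ and $\eta>0$, choose $\lambda$ so that $\|g^{(m)}-g_0\|_{C^{k+m}}\le2^{-m}\eta$. Then $g=g_0+\sum_m(g^{(m)}-g_0)$ converges in $C^\infty$ and lies within $\eta$ of $g_0$ in $C^k$. The partial sums satisfy $|K+1|\le\delta$, and hence so does $g$. Since $g=g^{(m)}$ on $U_m$, it shatters $m$ points for every $m$.

(b) In normal coordinates at a point $o$, the squared distance has the classical expansion (see, e.g.,~\cite{pennec})
\[
d(p,x)^2=|x-p|^2-\tfrac13\Rm(p,x,x,p)+O\big((|p|+|x|)^5\big),
\]
where the norm and $\Rm$ are taken at $o$. The function $d^2$ is smooth, and its gradient in $p$ is $-2\log_p(x)$. Differentiating the Taylor expansion in the coordinate direction $w$ gives
\begin{equation}\label{eq:taylor}
\ip{\log_p(x)}{w}_p=\ip{x-p}{w}+\tfrac13\Rm(w,x,x,p)+O\big((|p|+|x|)^4\big).
\end{equation}
Consequently, any labeling of a finite subset of $T_oM$ that an affine function realizes strictly is also realized in $M$, once the set is scaled by a small enough $h>0$. In particular $\VC(M)\ge n+1$. In constant curvature the classifiers are affine, or linear in hyperboloid coordinates, so equality holds, as shown in~\cite{tabaghi}.

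Let $n\ge3$ and let the curvature be nonconstant. By Schur's lemma~\cite{lee}, there is a point $o$ at which two tangent planes have different curvatures. Any two planes are linked by a third that shares a line with each, so we may assume that the two planes share a unit vector $v$. The symmetric operator $\mathcal J$ on $v^\perp$ given by $\ip{\mathcal Jw}{u}=\Rm(w,v,v,u)$ is then not a multiple of the identity. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $v^\perp$. We claim that the $n+2$ points
\[
-hv,\quad0,\quad hv,\quad he_1,\ \dots,\ he_{n-1}
\]
are shattered for all small $h$. A labeling is realized by an affine function unless its first three labels are $y,-y,y$. In that case, choose a unit vector $w\in v^\perp$ such that each $\ip{w}{e_i}$ has the required sign and $w$ is not an eigenvector of $\mathcal J$. This is possible because the eigenspaces are finitely many proper subspaces. Choose $u\perp v,w$ with $\ip{\mathcal Jw}{u}=6y$, and put $p=hu+yh^3w$. By~\eqref{eq:taylor},
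\[
\ip{\log_p(thv)}{w}_p=yh^3(2t^2-1)+O(h^4)\quad(t=0,\pm1),\qquad\ip{\log_p(he_i)}{w}_p=h\ip{e_i}{w}+O(h^3).
\]
All signs are as required, so $\VC(M)\ge n+2$.

Finally, let $n=2$. Each $H_{w,p}$ is a complete geodesic. Any other geodesic meets it at most once, and does so transversally, so both open sides are convex. A shattered set therefore has no three points on one geodesic. Suppose that $x_1,\dots,x_4$ are shattered. The three vectors $\log_{x_4}(x_i)$, $i\le3$, satisfy a linear relation with nonzero coefficients. Two of the coefficients have the same sign, say those for $i=2,3$. Then the geodesic through $x_1$ and $x_4$ separates $x_2$ from $x_3$, so it meets $[x_2,x_3]$ in a point $z$. One of $x_1,x_4,z$ lies between the other two. Accordingly, by convexity, one of the sets $\{x_1\}$, $\{x_4\}$, $\{x_2,x_3\}$ cannot be separated from the remaining points. Hence $\VC(M)=3$. \done

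\end{document}
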